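# Replacing Global Readout by Message Passing: The Optimal Tradeoff between Depth and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how deep a message-passing neural network (MPNN) must be to do the work of a global readout, such as a virtual node or global attention. For graphs with $n$ nodes, diameter $\Delta$ and no node identifiers, the known bounds are $\Omega(\Delta)$ and $O(n)$. We determine the answer up to a universal constant for all $n$, $\Delta$ and errors $\epsilon\le1/16$. For constant error and $\Delta\le\sqrt n$, it is $\Theta(\Delta\log n/\log\log n)$. The upper bound adapts an idea from decentralized learning: orient the links of a bidirected graph, push along them with uniform weights, and correct the bias by Push-Sum. Re-orienting the graph $k$ times gives a constant-width network with error $(1-n^{-1/k})^k$. The matching lower bound holds for the expected error under a data distribution, and already on graphs of diameter two or of maximum degree three. If messages cannot travel against the links of a directed graph, $\Omega(\sqrt n)$ layers are needed at diameter four.

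## 1 Introduction

*Message-passing neural networks (MPNNs)* [2] learn on graphs by repeatedly updating each node from the states of its neighbors. Many tasks also depend on statistics of the whole graph. Practical architectures therefore add a *global readout*, in the form of a virtual node [2] or global attention [3].

How much depth does such a readout save? Morris et al. [4] list both the benefit of graph transformers over MPNNs and quantitative bounds on network size among the open challenges of graph learning theory (Challenges II.2 and II.3). To our knowledge, the depth question is unresolved even for the simplest readout, the mean of the node features.

A natural guess is that $O(\Delta)$ layers suffice, because every node then sees the whole graph. This is correct when nodes have unique identifiers [11]. Without them, a node cannot tell many similar nodes from one node reached along many walks. Symmetric averaging avoids this double counting, but a bottleneck can slow it to $\Omega(n)$ layers.

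In this work, we settle the question using an idea that Nguyen and He [1] developed for wireless decentralized learning. They treat the direction of each link of a bidirected topology as a design choice. Each node splits its mass uniformly over its chosen out-links, and Push-Sum removes the resulting bias. They design one strongly connected graph before training. We let the MPNN design a new acyclic graph in every iteration, using the outcome of the previous push.

### 1.1 Related Works

**Expressivity of global readout.** MPNNs have the distinguishing power of color refinement [5, 6]. Readouts add expressivity at fixed depth [7], and virtual nodes have been compared with attention in [8, 9]. Recurrent MPNNs that know the graph size reach the color-refinement limit by collecting colors of depth $2n$ [10]. Recent work treats global aggregates as diameter-scale targets [13]. Our lower bound shows that this scale is not always enough without identifiers.

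**Over-squashing.** Di Giovanni et al. [12] bound depth from below by commute times, for networks with bounded derivatives and a fixed normalized adjacency matrix. Our lower bound allows arbitrary layers. Our upper bound lies outside their class and does not depend on commute times.

**Computation in anonymous networks.** The mean can be computed exactly in about $2n$ rounds [14], and approximately by a linear iteration in $\tilde O(n)$ rounds [15]. When each node numbers its incident edges (*port numbers*), Hendrickx [16] showed that views of depth $O(\Delta\log(2n/\Delta))$ decide whether two nodes are equivalent. Dereniowski et al. [17] proved this tight. Their lower bound concerns equivalence of nodes, and we show that approximating the mean takes strictly less depth.

**Borrowed techniques.** Push-Sum is due to [18]. Splitting mass toward a *given, unique* leader was used for counting in [19]. Maintaining an estimate and a nonnegative residual is familiar from local PageRank algorithms [20]. Lemma 4.3 adapts the doubling argument of [16] to graphs without ports. Our hard instances combine graph coverings [21] with a finite version of a standard two-vertex Bratteli diagram that has two ergodic measures [22].

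### 1.2 Summary of Contributions

We study the depth needed to replace a global readout, with the following results.

1) We determine the optimal depth for all sizes, diameters and errors $\epsilon\le1/16$, both in the worst case and in expectation. The same additive overhead replaces any number of global attention layers.

2) We design a constant-width network that needs only a bound on the diameter. Its error after $6k\Delta$ layers is at most $(1-n^{-1/k})^k$.

3) We construct matching hard instances. They remain hard given the graph size, a global maximum readout, or port numbers.

4) We show that the freedom to orient links is essential, since one-way message passing can need polynomial depth at constant diameter.

**Roadmap.** Section 2 formulates the problem and Section 3 states the characterization. Sections 4 and 5 design the network and the hard instances. Section 6 compares bounds, and Section 7 concludes. **Proofs are collected in Appendix A.**

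## 2 Background and Problem Formulation

### 2.1 Learning Objective

Let $\mathcal G(n,\Delta)$ be the set of connected simple undirected graphs $G=(V,E)$ with at most $n$ nodes, diameter at most $\Delta$, and features $x\in[0,1]^V$. For a vector $y$ on $V$, write $\bar y=|V|^{-1}\sum_v y_v$. The objective is for every node to output $\bar x$. One layer with a mean readout does this exactly.

### 2.2 Network Model

A depth-$T$ MPNN starts from $h_v^{(0)}=x_v$, computes

$$h_v^{(t)}=F_t\Big(h_v^{(t-1)},\ \{\!\{h_u^{(t-1)}:uv\in E\}\!\}\Big),\qquad t=1,\dots,T,$$

and outputs a function of $h_v^{(T)}$. Double braces denote a multiset. The maps are arbitrary and may depend on $n$, $\Delta$ and the target error.

If each $F_t$ returns its pair of arguments, the state is called the *level-$t$ color* $c_t(v)$. Depth-$T$ MPNNs thus compute exactly the functions of $c_T(v)$. A *level-$t$ class* is the set of all nodes with a given level-$t$ color occurring in $G$. We write $\mu_t^G$ for the distribution of $c_t(v)$ at a uniformly random node, and TV for total variation distance.

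### 2.3 Cost Model

We use two measures of depth:

- $T_{\max}(n,\Delta,\epsilon)$ is the least depth of an MPNN with error at most $\epsilon$ at every node of every $G\in\mathcal G(n,\Delta)$.
- $T_{\rm avg}(n,\Delta,\epsilon)$ is the least $T$ such that, for every finitely supported distribution on $\mathcal G(n,\Delta)$, some depth-$T$ MPNN has expected absolute error at most $\epsilon$ at a uniformly random node.

The second measure lets the network be fitted to the data distribution. Clearly $T_{\rm avg}\le T_{\max}$.

### 2.4 Motivating Example

Join two cliques of size $n/2$ by one edge. Give feature 1 to one clique and 0 to the other. Under nonnegative doubly stochastic mixing, the bridge carries at most one unit of mass per layer, so averaging takes $\Omega(n)$ layers.

If all links are instead oriented toward one root, that root collects $\sum_v x_v$ and $n$ in $O(1)$ layers. An MPNN generally cannot single out a root, however. It can only select a set of roots, and it does not know how large that set is.

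## 3 Depth Analysis

Our main result gives the cost of this uncertainty.

**Theorem 3.1.** For integers $2\le\Delta<n$ and $0<\epsilon\le1/16$, both $T_{\max}$ and $T_{\rm avg}$ are $\Theta(\Delta(1+\kappa))$, where

$$\kappa:=\frac{\ln(n/\Delta)}{\ln\!\Big(2+\dfrac{\ln(n/\Delta)}{\ln(1/\epsilon)}\Big)}$$

and the constants are universal. If $\Delta\ge12\log_2 n$, the lower bound holds on graphs of maximum degree three.

Substituting into $\kappa$ gives the following.

**Corollary 3.2.** For $2\le\Delta\le\sqrt n$ and $e^{-\sqrt{\ln n}}\le\epsilon\le1/16$, the optimal depth is $\Theta(\Delta\log n/\log\log n)$.

**Remark:** No fixed depth approximates the mean on all graphs of diameter two. Once the depth suffices for error $1/16$, a further constant factor suffices for error $e^{-\sqrt{\ln n}}$.

The mean also controls more general readouts. Call a network *global* if each layer may additionally read the empirical distribution of all node states. This covers mean-based virtual nodes and softmax attention on node states.

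**Corollary 3.3.** The output of an $L$-layer global network has the form $\Phi(c_L(v),\mu_L^G)$. If $\Phi$ is $\Lambda$-Lipschitz in its second argument under TV, then an MPNN of depth $L+T_{\max}(n,\Delta,\epsilon)$ approximates it within $2\Lambda\epsilon$ on $\mathcal G(n,\Delta)$.

**Remark:** The overhead is paid once, however many global layers there are. It is optimal already for a single mean readout.

## 4 Network Design

### 4.1 Link Orientation and Weight Assignment

Given a nonempty *root set* $S\subseteq V$, activate the directed link $(v,u)$ whenever $uv\in E$ and $\operatorname{dist}(u,S)=\operatorname{dist}(v,S)-1$. Let $d^+(v)$ be the activated out-degree.

As in [1], we split uniformly. Set $W_{uv}=1/d^+(v)$ on activated links, $W_{vv}=1$ for $v\in S$, and all other entries to zero. Define the *radius* $r(S):=\max_v\operatorname{dist}(v,S)\le\Delta$ and the *push operator* $P_S:=W^{r(S)}$.

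**Lemma 4.1.** For $y\ge0$, the vector $P_Sy$ is nonnegative, is supported on $S$, and has the same sum as $y$. Suppose each node $v$ knows $y_v$ and whether $v\in S$. Then for any $r\ge r(S)$, an MPNN with sum aggregation and $O(1)$ scalar registers computes $P_Sy$ in $2r$ layers.

### 4.2 Design Algorithm

The network maintains an estimate $z$ and a nonnegative residual $y$ with $z+\bar y=\bar x$. Each iteration has three steps.

**Step 1: Select roots.** The roots holding the largest residual form a set $R$.

**Step 2: Measure the bias.** Every node pushes one unit of weight toward $R$. The roots that receive the most weight form the next root set.

**Step 3: De-bias and subtract.** The largest residual divided by the largest weight is added to $z$. The corresponding multiple of the weights is subtracted from $y$, and the remainder is pushed to the new roots.

> **Algorithm 1: Push and Subtract**
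>
> **Input:** features $x$, iteration count $k$, nonempty root set $S_0$ (by default $V$).
>
> Set $z_0=0$ and $y^{(0)}=P_{S_0}x$. For $i=1,\dots,k$:
>
> 1. $M_i=\max_v y_v^{(i-1)}$ and $R_i=\{v\in S_{i-1}:y_v^{(i-1)}=M_i\}$.
> 2. $w^{(i)}=P_{R_i}\mathbf 1$, $U_i=\max_v w_v^{(i)}$ and $S_i=\{v:w_v^{(i)}=U_i\}$.
> 3. $z_i=z_{i-1}+M_i/U_i$ and $y^{(i)}=P_{S_i}\big(y^{(i-1)}-(M_i/U_i)\,w^{(i)}\big)$.
>
> **Output:** $z_k$ at every node.

Each global maximum is computed by $\Delta$ layers of neighborhood maxima. An iteration therefore takes $6\Delta$ layers. Initialization takes $2\Delta$ layers, or none if $S_0=V$.

### 4.3 Algorithm Analysis

#### 4.3.1 Performance Analysis

An iteration can make little progress only by discarding most of the roots, and this cannot happen often.

**Theorem 4.2.** Algorithm 1 satisfies

$$0\le\bar x-z_k\le\big(1-|S_0|^{-1/k}\big)^k\,\bar x.$$

**Remark:** With $S_0=V$, the algorithm attains the depth in Theorem 3.1 whenever $\Delta\le\sqrt n$ and $\epsilon\ge1/n$. Its iterations do not depend on $n$ or $\epsilon$.

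For the remaining parameters we use a wider network with a better initial root set. Call a level-$j$ class $A$ *stable* if it is also a class at level $j+2r(A)$.

**Lemma 4.3.** If $S_0$ is stable, then $z_1=\bar x$. For every integer $i\ge0$, each $G\in\mathcal G(n,\Delta)$ has a class of level at most $(6+2i)\Delta$ that is stable or has at most $2^{-i}n/\Delta$ nodes.

#### 4.3.2 Complexity Analysis

Algorithm 1 uses sum and max aggregation and $O(1)$ registers. It also tolerates finite precision.

**Lemma 4.4.** Let $1/\eta\ge2n$ be an integer, let the features be multiples of $\eta$, and let $S_0=V$. If all transmitted and stored numbers are rounded down to multiples of $\eta$, the error is at most $(1-n^{-1/k})^k+5kn\eta$.

Registers of $O(\log(kn/\epsilon))$ bits therefore suffice. Each update is a Boolean circuit of size polynomial in this length. A ReLU network of comparable size reproduces it exactly on the grid.

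### 4.4 Illustrative Example

Take the path $a,b,c,d,e$ with features $(1,0,0,1,0)$. Then $R_1=\{a,d\}$, and these roots receive weights 2 and 3. Hence $z_1=1/3$ and $S_1=\{d\}$. A residual of $1/3$ remains at $a$ and is pushed to $d$. In the second iteration $d$ receives weight 5, so $z_2=1/3+1/15=2/5=\bar x$.

## 5 Hard Instance Design

### 5.1 Construction

We build two graphs $G_\theta$, $\theta\in\{+,-\}$, that contain the same colors in different proportions. Fix an even $k\ge2$ and integers $q\ge2$ and $1\le b\le q$.

**Step 1: Form a set of paths.** Take a multigraph with stages $0,\dots,k+2$. Stages $0$ and $k+2$ have one vertex each. Every other stage has two vertices, labeled $+$ and $-$. The edges are as follows:

- The stage-0 vertex has one edge to each stage-1 vertex.
- Between consecutive inner stages, equal signs are joined by $q$ parallel edges and opposite signs by one edge.
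- At stage $k+1$, sign $\theta$ has $b+1$ edges to the last vertex and sign $-\theta$ has $b$.

Let $\Pi_\theta$ be the set of paths $\pi=(e_1,\dots,e_{k+2})$ that traverse the stages in order. The feature of $\pi$ is 1 if it visits $+$ at stage 1, and 0 otherwise.

**Step 2: Define moves.** Group the edges of a path into blocks in one of two patterns:

$$(e_1,e_2),(e_3,e_4),\dots,(e_{k+1},e_{k+2})\qquad\text{or}\qquad(e_2,e_3),\dots,(e_k,e_{k+1}).$$

Given its endpoints, a block has between 1 and $(q+1)^2$ possible values. Order these values cyclically. Use the same orders for both $\theta$, except in the block containing $e_{k+2}$.

A *move* $g$ consists of a pattern and a vector $\omega\in\{0,\dots,(q+1)^2-1\}^{k/2+1}$. It advances the $j$th block by $\omega_j$ places, and the second pattern ignores the last entry of $\omega$. Each move permutes $\Pi_\theta$. The pairs $(g,\pm)$ number $K:=4(q+1)^{k+2}$.

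**Step 3: Insert gadgets.** Let $\mathcal T$ be a tree with $K$ leaves, labeled by the pairs $(g,\pm)$. The graph $G_\theta$ has node set $\Pi_\theta\times\mathcal T$, with one copy of $\mathcal T$ for each $\pi$. All nodes of that copy carry the feature of $\pi$. For every $\pi$ and $g$, add a *cross edge* between $(\pi,(g,+))$ and $(g\pi,(g,-))$.

The appendix specifies $\mathcal T$ and gives a variant of this step for $\Delta<8$.

### 5.2 Instance Analysis

**Theorem 5.1.** Let $\Delta\ge2$ and $n\ge\Delta(q+1)^{9k}$. Put $\gamma=1/(2b+1)$ and $\rho=(q-1)/(q+1)$. There are $G_+,G_-\in\mathcal G(n,\Delta)$, with binary features and equally many nodes, such that:

1. their means are $(1\pm\gamma\rho^k)/2$;
2. for every $T\le k\Delta/8$, the distributions $\mu_T^{G_+}$ and $\mu_T^{G_-}$ have the same support and TV distance at most $\gamma$;
3. if $\Delta\ge12\log_2n$, both have maximum degree three.

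**Remark 1:** Draw $\theta$ uniformly and ask a random node for the majority feature. Any network of depth at most $k\Delta/8$ has accuracy at most $(1+\gamma)/2$. Guessing the node's own feature already achieves $(1+\gamma\rho^k)/2$. For $q=k^2$, all those layers add at most $\gamma/k$ to the accuracy.

**Remark 2:** A global maximum readout does not help. By induction over layers, equality of the supports makes it return the same values on both graphs. For $\Delta\ge8$, the proof also lets each node know its position in $\mathcal T$. These positions supply port numbers.

### 5.3 One-way Message Passing

Algorithm 1 uses each edge in whichever direction it needs. Suppose instead that the graph is directed, and that each node knows its out-degree but hears only its in-neighbors.

**Theorem 5.2.** For every integer $k\ge50$, there are two strongly connected digraphs with binary features, diameter at most 4, and the same number of nodes, at most $20k^2$, with the following property. Every one-way MPNN of depth $k$ has error at least $0.15$ at some node of one of them.

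## 6 Performance Comparison

The table compares depth bounds for the mean at fixed error $\epsilon\le1/16$. The first three rows assume $8\le\Delta\le\sqrt n$.

| Setting | Best earlier bound known to us | This work |
|---|---|---|
| No identifiers, upper bound | $O(n)$ [14] | $O(\Delta\log n/\log\log n)$, constant width |
| Port numbers, upper bound | $O(\Delta\log n)$, via [16] | $O(\Delta\log n/\log\log n)$ |
| Either model, lower bound | $\Omega(\Delta)$ | $\Omega(\Delta\log n/\log\log n)$ |
| One-way links, diameter 4, lower bound | $\Omega(1)$ | $\Omega(\sqrt n)$ |

With unique identifiers the depth is $\Theta(\Delta)$ [11]. At constant error, identifiers thus save a factor of $\Theta(\log n/\log\log n)$, while port numbers save at most a constant factor.

## 7 Conclusion

We determined the tradeoff between depth and accuracy when message passing replaces a global readout. The optimal network repeatedly re-orients the graph and de-biases a Push-Sum computation. These results concern representation. The network uses sharp comparisons, and we make no claim that gradient training finds it. The optimal depth under small Lipschitz constants and the exact exponent for one-way links remain open.

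## A Appendix

### A.1 Proof of Theorem 3.1

Put $N=\ln(n/\Delta)$, $H=\ln(1/\epsilon)$ and $u=N/H$, so that $\kappa=N/\ln(2+u)$.

#### A.1.1 Main Theorem Proof

**Upper bound.** For integers $i\ge0$ and $k\ge1$, consider the following MPNN.

1. Compute the colors up to level $(6+2i)\Delta$.
2. Flood the set of these colors for $\Delta$ layers.
3. Run Algorithm 1 for $k$ iterations from every class of every such level, in parallel.
4. Output the largest estimate.

Its depth is $(9+2i+6k)\Delta$. By Theorem 4.2, no estimate exceeds $\bar x$. The output is therefore at least as accurate as the run started from the class supplied by Lemma 4.3.

If $u\ge1$, take $i=0$ and $k=\lceil3\kappa\rceil$. That class is stable or has at most $e^N$ nodes. The error is thus at most $(1-e^{-N/k})^k\le\exp(-ke^{-N/k})$. Using $\ln t\le t^{2/3}$,

$$ke^{-N/k}\ge\frac{3N}{(2+u)^{1/3}\ln(2+u)}\ge\frac{3N}{2+u}\ge\frac Nu=H.$$

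So the error is at most $\epsilon$. The same calculation with $\ln n$ in place of $N$ proves the remark after Theorem 4.2, because $\ln n\le2N$ when $\Delta\le\sqrt n$.

If $u<1$, take $i=\lfloor\log_2(n/\Delta)\rfloor+1$ and $k=1$. No class has fewer than one node, so the class is stable and the error is zero. Here $N\le\kappa\ln3$, so the depth is again $O(\Delta(1+\kappa))$.

**Lower bound.** Draw one of two graphs uniformly. Let their means be $\bar x,\bar x'$ and their level-$T$ color distributions be $\mu,\mu'$. By the triangle inequality, every depth-$T$ network has expected error at least

$$\frac12\sum_c\min\{\mu(c),\mu'(c)\}\,|\bar x-\bar x'|=\frac12\big(1-\mathrm{TV}(\mu,\mu')\big)\,|\bar x-\bar x'|.\tag{1}$$

First take a path with nodes $0,\dots,\Delta$. In one graph all features are 0. In the other, the nodes $j\ge\Delta/2$ have feature 1. The means differ by at least $1/2$. If $T<\Delta/8$, more than $3\Delta/8\ge(\Delta+1)/4$ nodes have the same level-$T$ color in both graphs. Then (1) exceeds $1/16$. Hence $T_{\rm avg}\ge\Delta/8$, which settles the case $\kappa<36$.

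If $\kappa\ge36$, let $k$ be the largest even integer not exceeding $\kappa/18$. Then $k\ge2$ and $k\ge\kappa/36$. Set $b=1$ and $q=2+\lfloor10k/H\rfloor$. Since $10k\le10N/(18\ln2)\le N$, we have $q\le2+u$. Therefore

$$9k\ln(q+1)\le18k\ln q\le N,$$

so Theorem 5.1 applies with $\gamma=1/3$. Moreover, $q-1>10k/H$ gives

$$\rho^k\ge e^{-2k/(q-1)}>\epsilon^{1/5}>9\epsilon,$$

where the last step uses $16^{4/5}>9$. For $T\le k\Delta/8$, the bound (1) is at least $\rho^k/9>\epsilon$. Thus $T_{\rm avg}>\kappa\Delta/288$.

The statement about degrees follows from Theorem 5.1(3) and the fact that paths have degree at most two. ∎

#### A.1.2 Supporting Results

**Proof of Lemma 4.1.** The matrix $W$ is column-stochastic. It fixes mass on $S$ and moves all other mass one step closer to $S$. This gives the three properties.

In the first $r$ layers, run a breadth-first search from $S$. Each unreached node sums the "reached" flags of its neighbors. The first layer at which this sum is positive is its distance to $S$, and the sum at that layer is $d^+(v)$.

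Then, for $t=r,\dots,1$, each node at distance $t$ broadcasts its current mass divided by $d^+(v)$ and resets its mass to zero. All other nodes broadcast zero. Nodes at distance $t-1$ add the sum they receive, and other nodes ignore it. Every unit of mass is routed according to $W$, so the result is $P_Sy$. ∎

**Proof of Theorem 4.2.** We show by induction that $y^{(i)}$ is nonnegative, is supported on $S_i$, and satisfies $z_i+\bar y^{(i)}=\bar x$. Lemma 4.1 gives the case $i=0$.

Assume the claim for $i-1$. Then $R_i$ is nonempty. The vector $w^{(i)}$ is supported on $R_i$ and sums to $|V|$. Hence $U_i>0$ and $\emptyset\ne S_i\subseteq R_i\subseteq S_{i-1}$.

On $R_i$ we have $(M_i/U_i)w_v^{(i)}\le M_i=y_v^{(i-1)}$, and elsewhere $w^{(i)}$ vanishes. The subtraction in Step 3 thus preserves nonnegativity. It lowers the mean by exactly $M_i/U_i$, which is the amount added to $z$. Lemma 4.1 completes the induction.

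Let $p_i=|S_i|/|S_{i-1}|\in(0,1]$. The support of $y^{(i-1)}$ and the sum of $w^{(i)}$ give

$$M_i\ge\frac{|V|\,\bar y^{(i-1)}}{|S_{i-1}|},\qquad U_i\le\frac{|V|}{|S_i|}.\tag{2}$$

So $M_i/U_i\ge p_i\bar y^{(i-1)}$, and $\bar y^{(i)}\le(1-p_i)\bar y^{(i-1)}$. Also $\prod_ip_i=|S_k|/|S_0|\ge1/|S_0|$. Applying the AM–GM inequality twice,

$$\prod_{i=1}^k(1-p_i)\le\Big(1-\frac1k\sum_ip_i\Big)^k\le\big(1-|S_0|^{-1/k}\big)^k.$$

Since $\bar x-z_k=\bar y^{(k)}\ge0$, the theorem follows. ∎

**Proof of Lemma 4.3.** Let $A$ be a level-$j$ class. By Lemma 4.1, the entries of $P_Ax$ and $P_A\mathbf1$ are functions of the colors at level $j+2r(A)$. If $A$ is stable, both vectors are constant on $A$. Starting from $S_0=A$ then gives $S_1=R_1=A$, so $p_1=1$ and $z_1=\bar x$.

For the second claim, start from any level-0 class. While the current level-$j$ class $A$ is not stable, replace it by a smallest class $A'$ at level $j+2r(A)$. Write $a=|V|/|A|$ and $a'=|V|/|A'|$.

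Since $A$ splits, $a'\ge2a$. The $r(A)+1$ distance layers around $A$ are nonempty unions of classes at the new level, so $a'>r(A)$. The step therefore raises the level by at most $2\min\{a',\Delta\}$.

By doubling, the steps that end with $a'<\Delta$ cost less than $4\Delta$ levels in total. After at most $i+1$ further steps, each costing at most $2\Delta$, we have $a\ge2^i\Delta$, unless a stable class was reached earlier. ∎

**Proof of Theorem 5.1.** We first establish four facts about paths and moves.

*(a) Means.* Each vertex of an inner stage $j$ is reached by $(q+1)^{j-1}$ initial paths. Hence $|\Pi_\theta|=(2b+1)(q+1)^k$. Let $s_j\in\{\pm1\}$ be the sign of a uniformly random path at stage $j$. Then $\mathbb E s_{k+1}=\theta\gamma$. Given $s_{j+1}$, we have $s_j=s_{j+1}$ with probability $q/(q+1)$. Thus $\mathbb E s_1=\theta\gamma\rho^k$, and the mean feature is $(1+\theta\gamma\rho^k)/2$.

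*(b) Prefixes.* Write $\pi^\circ=(e_1,\dots,e_{k+1})$. The possible prefixes do not depend on $\theta$, and there are $2(q+1)^k$ of them. Each has at least $b$ extensions under either $\theta$. The two laws of $\pi^\circ$ therefore have the same support and common mass at least $2b/(2b+1)=1-\gamma$.

*(c) Two moves connect any two paths.* A move of the second pattern can give the even stages the signs of the target path. A move of the first pattern can then give every block its target value.

*(d) Information travels slowly.* For $j\le k$, the first $j$ edges of $g^{\pm1}\pi$ are determined by $g$ and the first $j+1$ edges of $\pi$. The rule does not depend on $\theta$, because none of those $j$ edges shares a block with $e_{k+2}$. The feature is determined by $e_1$. By induction, the feature after any sequence of at most $k$ moves or inverse moves is a function of that sequence and $\pi^\circ$, and this function is the same for both $\theta$.

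*Case $\Delta\ge8$.* Let $\mathcal T$ consist of $K$ paths of length $\ell=\lfloor(\Delta-2)/6\rfloor$ that share one endpoint. If $\Delta\ge12\log_2n$, take instead a binary tree with $K$ leaves and height $\lceil\log_2K\rceil$, and extend each leaf by a path of length $\ell=\lfloor\Delta/12\rfloor$. In both cases:

- $\ell\ge1$, $2\ell+1\ge\Delta/8$, and $|\mathcal T|\le\Delta K$;
- distinct leaves are at distance at least $2\ell$;
- the height $R$ satisfies $6R+2\le\Delta$ (for the binary tree, use $n\ge4K$).

Each leaf meets exactly one cross edge, whose other end is a different leaf. So $G_\theta$ is simple, and it has maximum degree three when the binary tree is used. By (c), any two nodes are joined by a walk with two cross edges and three segments inside gadgets. The diameter is thus at most $6R+2\le\Delta$.

Let $\bar G$ be $\mathcal T$ with each $(g,+)$ joined to $(g,-)$. This graph does not depend on $\theta$. The projection $(\pi,v)\mapsto v$ from $G_\theta$ to $\bar G$ is a bijection on each neighborhood. Walks from $(\pi,v)$ therefore correspond to walks from $v$ in $\bar G$. The color $c_T(\pi,v)$ is determined by $v$ and the features at the ends of those walks of length at most $T$.

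Deleting a backtrack does not change the end of a walk. A walk without backtracks uses at least $2\ell$ tree edges between consecutive cross edges. If $T\le k(2\ell+1)$, it thus uses at most $k$ cross edges. By (d), for $T\le k\Delta/8$ the color $c_T(\pi,v)$ is a function of $(\pi^\circ,v)$ that does not depend on $\theta$. This remains true if every node is given its position in $\mathcal T$. Claims 1 and 2 now follow from (a) and (b).

*Case $2\le\Delta<8$.* Let $m(\pi,\pi')$ count the pairs $(g,\pm)$ with $g^{\pm1}\pi=\pi'$. This matrix is symmetric and has row sums $K$. Choose $r$ with $2K<2^r\le4K$. Put $Y=\mathbb F_2^r\times\mathbb F_2^r$ and $\lambda=2^{r+1}$.

Let $Y_0$ consist of the nonzero elements of $Y$ that have one zero half. Then $|Y_0|<\lambda$ and $\lambda K<|Y|$. Since $r\ge2$, every element of $Y$ is a sum of two elements of $Y_0$.

Whenever $m(\pi,\pi')>0$, choose a set $Y_{\pi\pi'}=Y_{\pi'\pi}$ of size $\lambda m(\pi,\pi')$ with $Y_0\subseteq Y_{\pi\pi'}\subseteq Y\setminus\{0\}$. Otherwise let it be empty. On the node set $\Pi_\theta\times Y$, join $(\pi,y)$ to $(\pi',y')$ if $y+y'\in Y_{\pi\pi'}$. Give $(\pi,y)$ the feature of $\pi$.

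This graph is simple. By (c) and $Y_0+Y_0=Y$, its diameter is at most 2. Each node over $\pi$ has exactly $\lambda m(\pi,\pi')$ neighbors over $\pi'$. By (d), its color at any level $T\le k$ is a function of $\pi^\circ$ that does not depend on $\theta$. Since $k\Delta/8\le k$, claims 1 and 2 follow as before.

*Size.* In either case the number of nodes does not depend on $\theta$ and is at most

$$|\Pi_\theta|\max\{\Delta K,16K^2\}\le256\,\Delta\,(q+1)^{3k+5}\le\Delta(q+1)^{9k}.$$

The last step uses $q+1\ge3$ and $k\ge2$. ∎

### A.2 Other Supporting Proofs

**Proof of Corollary 3.3.** By induction, the layer-$t$ state of a global network is a function of $(c_t(v),\mu_t^G)$. Indeed, the empirical distribution of those states is then a function of $\mu_t^G$, and $\mu_{t+1}^G$ determines $\mu_t^G$.

Let $T=T_{\max}(n,\Delta,\epsilon)$, and suppose that $v\in G$ and $v'\in G'$ have the same color at level $L+T$. For any set $B$ of level-$L$ colors, apply the optimal depth-$T$ network to the features $\mathbf1[c_L\in B]$. It gives the same output at $v$ and $v'$. Hence $|\mu_L^G(B)-\mu_L^{G'}(B)|\le2\epsilon$. As $B$ is arbitrary, the TV distance is at most $2\epsilon$.

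For each level-$(L+T)$ color that occurs in $\mathcal G(n,\Delta)$, fix one node and graph that realize it, and output the value of the global network there. This is a depth-$(L+T)$ MPNN with error at most $2\Lambda\epsilon$. ∎

**Proof of Lemma 4.4.** A rounded push loses less than $\eta$ on each activated link. It therefore lowers the mean by at most $n\eta/2$, so $\bar w^{(i)}\in[1-n\eta,1]$.

Let $\alpha_i$ be the rounded value of $M_i/U_i$, used in both parts of Step 3. Nonnegativity, nesting of the root sets, and (2) still hold. Thus $\alpha_i\ge p_i\bar y^{(i-1)}-\eta$. Also $\alpha_i\bar w^{(i)}\le\bar y^{(i-1)}\le1$, which gives $\alpha_i\le2$. Accounting for the lost weight and the rounding in Step 3,

$$\big|\bar y^{(i)}-(\bar y^{(i-1)}-\alpha_i)\big|\le2n\eta.$$

Hence $z_i+\bar y^{(i)}$ changes by at most $2n\eta$ per iteration, and $\bar y^{(i)}\le(1-p_i)\bar y^{(i-1)}+3n\eta$. Iterating both bounds gives $|\bar x-z_k|\le\prod_i(1-p_i)+5kn\eta$. The product is bounded as in Theorem 4.2. ∎

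**Proof of Theorem 5.2.** Take $(m_0,m_1)=(3k,9k)$ in one digraph and $(9k,3k)$ in the other. The nodes are a hub and groups $C_{\sigma,j}$ of size $m_\sigma-j$, for $\sigma\in\{0,1\}$ and $1\le j\le2k$. The feature is 1 on the groups $C_{1,j}$ with $j\le k$, and 0 elsewhere. Both digraphs have $20k^2-2k+1$ nodes. Their numbers of ones differ by $6k^2$, so their means differ by at least $0.3$.

Let $r=\lceil3\sqrt k\rceil$, so that $2r\le k-1$. Identify a group of size $m\in[k,9k]$ with $\mathbb Z_m$. Choose exactly $2r$ nonzero residues, including $1,\dots,r-1$ and all positive multiples of $r$ below $m$. Add a link from $v$ to $v+s$ for each chosen residue $s$. Since $r^2\ge m$, each group has diameter at most 2.

Add the remaining links as follows:

- For $j<2k$, one node of $C_{\sigma,j}$ links to the hub. The others are matched to the nodes of $C_{\sigma,j+1}$.
- Every node of $C_{\sigma,2k}$ links to the hub.
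- The hub links to every other node.

The diameter is at most 4. All nodes other than the hub have out-degree $2r+1$, and the hub has the same out-degree in both digraphs.

We claim that after $t\le k$ layers:

1. the state of a node depends only on its group label, or on its being the hub, and is the same in both digraphs;
2. $C_{0,j}$ and $C_{1,j}$ have the same state whenever $j>k+t$.

Both statements hold at $t=0$. Suppose they hold at $t-1$. A node of $C_{\sigma,j}$ hears the hub, $2r$ nodes of its own group, and one node of $C_{\sigma,j-1}$ if $j>1$. This gives both statements at layer $t$ for the groups.

The hub hears one node from each group with $j<2k$, and $8k$ nodes in total from the two last groups. Those two groups have the same state at layer $t-1$, because $2k>k+t-1$. The hub therefore receives the same multiset in both digraphs, which completes the induction.

After $k$ layers the hub gives the same output in both digraphs. That output differs from one of the two means by at least $0.15$. ∎
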